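# The Worst-Case Price of Convex Penalties in Function Space Federated Learning, and How Signed Penalties Remove It

Claude

*Autonomous unpublished manuscript*

## Abstract

Function space methods for federated learning train each client's model with a convex penalty on disagreement. The models, however, come from non-convex classes, such as trees or networks of bounded size. We determine what this costs when the clients must agree on one member of the class.

Consider protocols that access data only through convexly penalized local training and local averages. For predictions in $[0,1]$, finitely many labels and a convex Lipschitz loss, their worst-case excess risk is exactly $(1-\pi_{\max})G$. Here $\pi_{\max}$ is the largest client's share of the data, and $G$ is the largest gap between the loss and its chord. If the client distributions are within relative entropy $K$ of a public reference, this value is attained up to $\varepsilon$ in polynomially many steps. For a fixed number of clients and some classes in dimension $p$, improving on it by a constant takes $2^{\Omega(p)}$ steps, even at exponentially high accuracy.

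Penalties of both signs remove the price. Under the same entropy bound, for any class and any bounded loss, $n$ clients on a graph of diameter $D$ agree on an $\varepsilon$-optimal member of the class in $O(D\log n+K\varepsilon^{-2}\log^2n)$ rounds, with one model per edge per round. This is optimal on rings up to logarithms. The upper bounds assume near-optimal local solves and do not bound their running time.

## 1 Introduction

In Federated Learning (FL), several clients want the model they would have obtained by pooling their data, without pooling it. In the decentralized version there is no server, and messages travel along the edges of a communication graph.

Most FL algorithms combine parameters. An alternative is to compare models as functions, which also makes sense for non-parametric learners. In FedFun (Anonymous, n.d.), each client repeatedly minimizes its own risk plus a Hilbert space penalty on disagreement with its neighbors. Common losses are convex in the prediction, so this is a convex optimization method even when training is non-convex in the parameters. The hope is that good local solves are then enough to obtain a good global model.

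FedFun's analysis establishes this when the hypotheses fill a Hilbert space, or approximate the unconstrained iterates closely. A class of bounded-size trees or networks need not do either. This leaves the basic question open: *if every client can solve regularized problems over a non-convex class, can the clients find the best member of that class for their pooled data?*

**Contributions:** We show that the answer depends on the sign of the regularizer.

- **The exact price of convex penalties.** For scalar convex Lipschitz losses, we find the best worst-case excess risk of convex-penalty protocols (Theorems 2 and 3). The lower bound allows every inner product, sampling rule, dual variable and reweighting of local data. An optimal protocol simply discards the curvature of the loss at every client but the largest. For squared loss on $[0,1]$ and $n$ equal clients, the price is $(1-1/n)/4$. Allowing a weighted average of $s$ models divides it by exactly $s$ (Corollary 1).

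- **Global optimality with signed penalties.** If local problems may also reward disagreement, near-optimal local solves give a near-optimal member of any class, for any bounded loss (Theorem 1). The client distributions need finite relative entropy to a reference but may differ arbitrarily from each other. With FedFun's box smoothing at a fixed radius, the number of rounds is at most linear in the input dimension.

- **Nearly optimal communication.** The diameter and the accuracy enter the round count additively. On rings, no protocol with model-sized messages improves the worst-case count by more than logarithmic factors (Theorem 4).

## 2 Related Work

Anonymous (n.d.) proves linear convergence of FedFun, to within $O(1/\lambda)$ of the consensus optimum, for commuting quadratic risks with a spectral gap on a Hilbert space. Taya et al. (2026) compute ADMM updates in function space and return to the model class by distillation. Shen et al. (2022) study federated functional gradient boosting. They output ensembles and, when input distributions differ, reach a neighborhood of the optimum whose size depends on the heterogeneity.

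Afonin & Karimireddy (2022) ask for protocols that let each client train its chosen model on the combined data. They recover the centralized predictions for two kernel learners with an infinite ensemble, and note that this does not give a single model. Park et al. (2024) obtain nearly minimax rates for distillation in kernel regression. We know of no earlier result that determines what regularized local training can achieve within an arbitrary non-convex class.

Balcan et al. (2012) and Kane et al. (2019) study distributed learning where examples may be transmitted. The latter separate proper from improper learning and use reductions from set disjointness, as our Theorem 4 does. Our main lower bound has a different cause, since its instances need very little communication once signed penalties are allowed. Its proof uses the null-distribution method for statistical queries (Kearns, 1998; Blum et al., 1994). The new ingredient is a class that hides its best member from a training oracle under all but a few convex penalties.

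Our upper bound uses a known tool: a distribution can be imitated, on a family of tests, by exponentially tilting a reference along a few of those tests (Dudík et al., 2004; Trevisan et al., 2009; Hardt et al., 2012). Lemma 1 is this principle with a primal-dual conditional gradient analysis (Bach, 2015). We combine it with hierarchical merging, as in mergeable summaries (Agarwal et al., 2013), so that the entropy terms telescope across merges.

## 3 Method

We first define the protocols under study and then give the signed protocol.

### 3.1 Regularized Local Problems

Client $i\in[n]$ has a distribution $P_i$ on $\mathcal X\times\mathcal Y$, such as a smoothed empirical distribution. It also has a weight $\pi_i>0$, with $\sum_i\pi_i=1$. We take $n\ge2$. Write $P[u]=\int u\,dP$ and $\ell_h(x,y)=\ell(h(x),y)$. The local and pooled risks are

$$R_i[h]=P_i[\ell_h],\qquad R[h]=\sum_i\pi_iR_i[h].$$

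Given a class $\mathcal F$ of measurable models, the clients must output a common $\hat h\in\mathcal F$. Its *excess risk* is $R[\hat h]-\inf_{\mathcal F}R$.

A *protocol* with accuracy $\tau$ accesses the data through two kinds of steps.

- A **solve** specifies a client $i$, a bounded data term $\varphi$ and a penalty $\Phi$. It returns a member of $\mathcal F$ that minimizes, to within $\tau$,
$$\mathbb E_{(x,y)\sim P_i}\,\varphi(x,y,h(x))+\Phi[h].\tag{1}$$
- An **average** specifies a client $i$ and a function $\psi(x,y)$ with $|\psi|\le1$. It returns $P_i[\psi]$ to within $\tau$.

Each step, and the output, may depend arbitrarily on all earlier answers and on random bits. Guarantees must hold whichever admissible answers are returned.

For predictions in $[0,1]$, a *convex-penalty protocol* is one in which every $\Phi$ is a real-valued convex functional of the function $h:\mathcal X\to[0,1]$, and every $\varphi$ is 1-Lipschitz in its last argument. The Lipschitz constant sets the scale of $\tau$. We do not require $\varphi$ to be convex.

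FedFun run over $\mathcal F$ is such a protocol, with $\varphi=\ell$ and

$$\Phi[h]=\tfrac1{2\gamma}\|h-h_i^k\|^2+\lambda\sum_jL_{ij}\langle h,h_j^k\rangle .$$

This remains true for any other inner product and for its Monte Carlo estimates. Augmented Lagrangians and convex distillation penalties also have the form (1). Reweighting, relabeling and Lipschitz penalties evaluated at a client's own inputs belong to $\varphi$.

### 3.2 Signed Regularization

Fix a public probability measure $\nu$ on $\mathcal X\times\mathcal Y$, a number $\beta>0$ and an integer $T$. To *compress* a distribution $P$, set $v_0=0$ and $\gamma_t=2/(t+1)$. For $t=1,\dots,T$, compute

$$\begin{aligned}
dQ_t&\propto e^{\beta v_{t-1}}\,d\nu,\\
g_t&\approx\arg\min_{h\in\mathcal F}\ P[\ell_h]-Q_t[\ell_h],\\
h_t&\approx\arg\min_{h\in\mathcal F}\ Q_t[\ell_h]-P[\ell_h],\\
v_t&=(1-\gamma_t)v_{t-1}+\gamma_t(\ell_{h_t}-\ell_{g_t}),
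\end{aligned}\tag{2}$$

where both minimizations have accuracy $\tau$. The *summary* is the list of these $2T$ models. It determines the *surrogate*

$$\bar Q=\sum_{t=1}^T\frac{2t}{T(T+1)}\,Q_t .$$

For $P=P_i$, the two problems in (2) are solves with data term $\pm\ell$ and penalty $\mp Q_t[\ell_h]$. When $P$ is a mixture of surrogates, they have no data term.

The network protocol has three stages.

1. Each client compresses $P_i$ and holds the summary with weight $\pi_i$.
2. While several holders remain, they are paired, with at most one left over. In each pair, one holder sends its summary to the other. The receiver compresses the weighted average of the two surrogates and adds the weights.
3. The last holder minimizes $\bar Q[\ell_h]$ over $\mathcal F$ for its surrogate $\bar Q$ and broadcasts the result.

Only members of $\mathcal F$ are transmitted.

## 4 Convergence

We analyze the signed protocol, then determine the limit of convex penalties. Appendix A contains the proofs not given here.

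**Notation.**

- $H(P)=\mathrm{KL}(P\,\|\,\nu)$ is the relative entropy to the reference.
- $\|P-Q\|_{\mathcal F}=\sup_{g,h\in\mathcal F}(P-Q)[\ell_h-\ell_g]$. This is a seminorm.
- $\pi_{\max}=\max_i\pi_i$ and $L=1+\lceil\log_2n\rceil$.

**Assumption 1.** The loss takes values in $[0,1]$.

**Assumption 2.** The communication graph is connected, with diameter $D$. The clients know the graph and the weights.

**Assumption 3.** $H(P_i)\le K$ for all $i$, for a known $K>0$.

These assumptions involve no convexity, and the clients' supports may be disjoint.

**Lemma 1.** *Under Assumption 1, the surrogate $\bar Q$ of any $P$ with $H(P)<\infty$ satisfies*

$$\|P-\bar Q\|_{\mathcal F}+\frac{H(\bar Q)}\beta\le\frac{H(P)}\beta+\frac{8\beta}T+2\tau .$$

Thus the main part of the compression error is offset by a loss of entropy. Repeated compression incurs that part only once.

**Theorem 1.** *Let Assumptions 1–3 hold and let $\varepsilon>0$. Set $\beta=3K/\varepsilon$ and $T=\lceil72LK/\varepsilon^2\rceil$, and let $\tau\le\varepsilon/(9L)$. For every class $\mathcal F$, the signed protocol gives all clients the same $\hat h\in\mathcal F$ with excess risk at most $\varepsilon$. It uses at most $4nT$ solves and $2L(T+D)$ rounds, with at most one model per edge per round.*

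*Proof.* Each holder represents a set $S$ of clients. Let $P_S$ be the $\pi$-weighted average of their distributions, and put $\omega=8\beta/T+2\tau$. We claim that after $j$ merging phases, every holder's surrogate $Q_S$ satisfies

$$\|P_S-Q_S\|_{\mathcal F}+\frac{H(Q_S)}\beta\le\frac K\beta+(j+1)\omega.\tag{3}$$

For $j=0$ this is Lemma 1. The left side is jointly convex in $(P_S,Q_S)$. Hence, when two sets merge into $S$, the weighted average $P'$ of their surrogates satisfies (3) in place of $Q_S$. By the triangle inequality and Lemma 1, the compression $Q_S$ of $P'$ satisfies

$$\|P_S-Q_S\|_{\mathcal F}+\frac{H(Q_S)}\beta\le\|P_S-P'\|_{\mathcal F}+\frac{H(P')}\beta+\omega .$$

This proves (3).

One holder remains after $L-1$ phases. Let $Q$ be its surrogate and $P=\sum_i\pi_iP_i$. For every $h\in\mathcal F$,

$$R[\hat h]-R[h]\le\|P-Q\|_{\mathcal F}+\tau\le\frac K\beta+\frac{8L\beta}T+(2L+1)\tau\le\varepsilon.\tag{4}$$

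There are $2n-1$ compressions and one final solve, which gives the count of solves.

To count rounds, fix a breadth-first spanning tree. Its paths have length at most $2D$. In each phase, choose a pairing of minimum total path length. The paths are edge-disjoint: if two shared an edge, pairing the endpoints on each side of that edge would reduce the total. All summaries of a phase can therefore be pipelined in $2T+2D$ rounds. The final broadcast takes $D$ rounds. ∎

We now turn to convex penalties.

**Assumption 4.** Predictions lie in $[0,1]$, the label set is finite, and each $\ell(\cdot,y)$ is convex and 1-Lipschitz.

Define the *chord* of the loss and its *gap* by

$$\bar\ell(t,y)=(1-t)\ell(0,y)+t\,\ell(1,y),\qquad G=\max_{t,y}\big(\bar\ell(t,y)-\ell(t,y)\big).$$

Then $\ell\le\bar\ell\le\ell+G$, and $G=0$ exactly when the loss is affine in the prediction.

**Theorem 2.** *Under Assumptions 1–4, with $T$ and $\tau$ as in Theorem 1, there is a convex-penalty protocol with at most $4nT$ solves whose excess risk on every class is at most*

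$$(1-\pi_{\max})G+\varepsilon .$$

*Proof.* Suppose $\pi_1=\pi_{\max}$. Clients $2,\dots,n$ run the first two stages of the signed protocol with the loss $\bar\ell$. All their penalties are affine in $h$. They send the final summary, with surrogate $Q$, to client 1. That client minimizes $\pi_1R_1[h]+(1-\pi_1)Q[\bar\ell_h]$. As in (4), the result is an $\varepsilon$-minimizer over $\mathcal F$ of

$$\tilde R[h]=\pi_1R_1[h]+\sum_{i\ge2}\pi_iP_i[\bar\ell_h].\tag{5}$$

The claim follows from $R\le\tilde R\le R+(1-\pi_1)G$. ∎

Our main result is that this crude protocol cannot be improved.

**Theorem 3.** *Let Assumptions 1 and 4 hold. Fix $n\ge2$, the weights $\pi_i$, and $0<\eta<G$. There is $c>0$ such that both statements below hold on $\mathcal X=[0,1]^p$ for all sufficiently large $p$.*

*(i) There is a finite class $\mathcal F$ with the following property. Take any convex-penalty protocol, which may know $\mathcal F$, with at most $2^{cp}$ steps of accuracy $2^{-cp}$. There are client distributions and admissible answers for which, with probability at least $1-2^{-cp}$,*

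$$R[\hat h]-\min_{\mathcal F}R\ \ge\ (1-\pi_{\max})G-\eta.\tag{6}$$

*(ii) There is a finite class $\mathcal F'$ with the following property. Take any protocol whose only steps are at most $2^{cp}$ exact minimizations of $R_i+\Phi$, with $\Phi$ convex. Ties are broken by a fixed order on $\mathcal F'$, and the protocol sees the exact local risks of the returned models. There are client distributions and a model class $\mathcal F\subseteq\mathcal F'$, not revealed to the protocol, for which, with probability at least $1-2^{-cp}$, the output lies outside $\mathcal F$ or satisfies (6).*

*In both parts, every client's input density is at most $16n/\eta$.*

By the density bound, Theorem 1 solves these same instances with a number of solves independent of $p$. Part (ii) shows that the obstruction does not come from inexact solves or unfavorable tie-breaking.

The idea of the proof is as follows. The class contains many noisy candidates, one of which is noiseless on the hidden support of the data. To find it quickly, a protocol must use penalties that favor many candidates at once. A convex penalty then favors their averages too. We include in the class those averages that cancel the noise on one client's region and keep it on all the others. Such an average serves that client as well as the hidden optimum does, so the solve need not return the optimum.

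Finally, the communication in Theorem 1 is nearly optimal, even among protocols with unrestricted access to local data.

**Theorem 4.** *Let $\varepsilon\le1/6$, let $K/\varepsilon^2$ be sufficiently large, and set $p=\lfloor K/(36\varepsilon^2)\rfloor$. Consider an even ring of $n$ equally weighted clients. There are a class of $p$ decision stumps, a loss satisfying Assumption 1 and a reference $\nu$ with the following property. Any algorithm that agrees on an $\varepsilon$-optimal stump with probability at least $2/3$ under Assumption 3, using messages of $O(\log p)$ bits, needs $\Omega(D+p/\log p)$ rounds.*

## 5 Examples

### 5.1 Smoothed Squared Error

FedFun spreads each example uniformly over a box of radius $\delta$ inside $[0,1]^p$. Let $\mathcal Y$ be finite and let $\nu$ be uniform on $[0,1]^p\times\mathcal Y$. Every smoothed data set has density at most $|\mathcal Y|(2\delta)^{-p}$ relative to $\nu$. Assumption 3 therefore holds with

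$$K=p\log\frac1{2\delta}+\log|\mathcal Y| ,$$

whatever the number of examples and however they are divided, including a split by class.

For squared error, let $w_t$ be the input density of $Q_t$ and $\bar y_t$ its conditional mean label. Then

$$Q_t[\ell_h]=\int w_t(x)\,\|h(x)-\bar y_t(x)\|^2\,dx+\text{const}.$$

The first problem in (2) is thus local training with a weighted $L^2$ penalty whose coefficient is negative.

For $\ell(t,y)=(t-y)^2$ on $[0,1]$, the chord exceeds the loss by $t(1-t)$. Applying Theorems 2 and 3 to $\ell/2$ shows that the price of convex penalties is $(1-\pi_{\max})/4$. For comparison, the constant prediction $1/2$ has risk at most $1/4$ on every distribution.

### 5.2 Ensembles

One can try to avoid Theorem 3 by returning several models. The resulting tradeoff is also exact.

**Corollary 1.** *Let $\ell(t,y)=(t-y)^2$, with predictions in $[0,1]$ and finite $\mathcal Y\subset[0,1]$. Fix $s\ge1$ and allow the output to be a convex combination of $s$ members of $\mathcal F$.*

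*(a) Under Assumptions 2 and 3, a convex-penalty protocol achieves expected excess risk at most $(1-\pi_{\max})/(4s)+\varepsilon$. Its number of steps and its inverse accuracy are polynomial in $n$, $K$ and $1/\varepsilon$.*

*(b) Theorem 3(i) holds with the right side of (6) replaced by $(1-\pi_{\max})/(4s)-\eta$.*

### 5.3 Neural Networks and Decision Trees

Theorem 1 applies to the networks of a fixed architecture and to the trees with a fixed number of leaves. Every message and the final model keep that architecture or size. The number of rounds does not depend on either. The output is an approximate minimizer of the pooled risk within the class, so generalization bounds for such centralized minimizers apply to it directly.

For a tree with a given partition, each objective in (2) is a sum over leaves. A leaf with value $t$ contributes $\sum_yc_y\ell(t,y)$, where the masses $c_y$ may now have either sign. Leaf values can still be optimized separately. The search over partitions is part of the local solve that Theorem 1 assumes.

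## 6 Discussion

Convexity of the objective in function space does not, by itself, turn good local solves into a good consensus model. With convex penalties, the worst-case loss is set by the curvature of the loss function. With signed penalties, local solves suffice for every class.

The upper bounds are reductions. The problems (2) may be hard to solve, and integration against $Q_t$ may take time exponential in $p$. We also prove no privacy guarantee, since exchanged models can reveal information about the data.

Theorem 3 concerns specially constructed classes. It rules out a model-agnostic guarantee for convex penalties, but does not say that they fail for trees or for a particular architecture. Determining which natural classes pay the price is open, as is the exact price for general vector-valued predictions.

## References

A. Afonin and S. P. Karimireddy. Towards model agnostic federated learning using knowledge distillation. *ICLR*, 2022.

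P. K. Agarwal, G. Cormode, Z. Huang, J. M. Phillips, Z. Wei, and K. Yi. Mergeable summaries. *ACM Transactions on Database Systems*, 2013.

Anonymous. Decentralized federated learning with function space regularization. Manuscript under review, n.d.

F. Bach. Duality between subgradient and conditional gradient methods. *SIAM Journal on Optimization*, 2015.

M.-F. Balcan, A. Blum, S. Fine, and Y. Mansour. Distributed learning, communication complexity and privacy. *COLT*, 2012.

A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*, 1994.

M. Dudík, S. J. Phillips, and R. E. Schapire. Performance guarantees for regularized maximum entropy density estimation. *COLT*, 2004.

M. Hardt, K. Ligett, and F. McSherry. A simple and practical algorithm for differentially private data release. *NeurIPS*, 2012.

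M. Jaggi. Revisiting Frank-Wolfe: Projection-free sparse convex optimization. *ICML*, 2013.

B. Kalyanasundaram and G. Schnitger. The probabilistic communication complexity of set intersection. *SIAM Journal on Discrete Mathematics*, 1992.

D. M. Kane, R. Livni, S. Moran, and A. Yehudayoff. On communication complexity of classification problems. *COLT*, 2019.

M. Kearns. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 1998.

S. Park, K. Hong, and G. Hwang. A kernel perspective on distillation-based collaborative learning. *NeurIPS*, 2024.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'analyse fonctionnelle*, 1981.

Z. Shen, H. Hassani, S. Kale, and A. Karbasi. Federated functional gradient boosting. *AISTATS*, 2022.

A. Taya, Y. Nishiyama, and K. Sezaki. Function-space ADMM for decentralized federated learning: A control theoretic perspective. arXiv:2605.09356, 2026.

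L. Trevisan, M. Tulsiani, and S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. *CCC*, 2009.

## A Proofs

### A.1 Compression

*Proof of Lemma 1.* Let $\Lambda(v)=\beta^{-1}\log\nu[e^{\beta v}]$ and $u_t=\ell_{h_t}-\ell_{g_t}$. Then $|u_t|,|v_t|\le1$. The definition of $Q_t$ gives

$$\Lambda(v_{t-1})=Q_t[v_{t-1}]-H(Q_t)/\beta .$$

Since $|v_t-v_{t-1}|\le2\gamma_t$, Hoeffding's lemma under $Q_t$ yields

$$\begin{aligned}
\Lambda(v_t)&\le\Lambda(v_{t-1})+\gamma_tQ_t[u_t-v_{t-1}]+2\beta\gamma_t^2\\
&=(1-\gamma_t)\Lambda(v_{t-1})+\gamma_t\big(Q_t[u_t]-H(Q_t)/\beta\big)+2\beta\gamma_t^2 .
\end{aligned}$$

Put $A_t=t(t+1)/2$, so that $A_t(1-\gamma_t)=A_{t-1}$, $A_t\gamma_t=t$ and $A_t\gamma_t^2\le2$. Multiplying by $A_t$ and summing gives

$$A_T\Lambda(v_T)\le\sum_tt\big(Q_t[u_t]-H(Q_t)/\beta\big)+4\beta T .$$

The Gibbs variational inequality gives $\Lambda(v_T)\ge P[v_T]-H(P)/\beta$. Also $A_Tv_T=\sum_ttu_t$. Therefore

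$$\sum_t\frac t{A_T}\Big((P-Q_t)[u_t]+\frac{H(Q_t)}\beta\Big)\le\frac{H(P)}\beta+\frac{8\beta}{T+1}.$$

The two solves in (2) ensure $(P-Q_t)[u_t]\ge\|P-Q_t\|_{\mathcal F}-2\tau$. Convexity of the seminorm and of $H$ completes the proof. ∎

### A.2 The Lower Bound for Convex Penalties

**Parameters.** Let $\sigma=2^{-r}$ be the largest power of $1/2$ not exceeding $\eta/4$. The function $\bar\ell-\ell$ is 2-Lipschitz in the prediction. So there are a label $y_0$ and a multiple $t_0$ of $\sigma$ with

$$G_0:=\bar\ell(t_0,y_0)-\ell(t_0,y_0)\ge G-\sigma>0 .$$

In particular $0<t_0<1$. All examples will have label $y_0$, which we omit from the notation. Put $\ell_0=\ell(t_0)$.

**Random variables on the cube.** For $N=2^d$, there are $N$ vectors in $\mathbb F_2^{3d}$ of which any four or fewer are linearly independent. They can be chosen greedily, since the sums of at most three earlier vectors number fewer than $N^3$. If $W$ is a uniform $r\times3d$ binary matrix and $w\ne0$, then $Ww$ is uniform on $\mathbb F_2^r$. It is independent of $(Ww')_{w'\in I}$ whenever $w\notin\operatorname{span}I$. Indicators of subsets of $\mathbb F_2^r$ then give Bernoulli variables whose mean is any desired multiple of $\sigma$.

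Under the uniform measure on $[0,1]^p$, the bits $\mathbf 1\{x_j>1/2\}$ are independent and fair. Set

$$m=\Big\lfloor\frac{p-\lceil\log_2n\rceil}{3r(n+1)}\Big\rfloor,\qquad M=2^m .$$

We use three disjoint blocks of bits.

- The first $\lceil\log_2n\rceil$ bits partition the cube into regions $X_1,\dots,X_n$, each of volume at least $1/(2n)$.
- The next $3rm$ bits define pairwise independent Bernoulli$(t_0)$ variables $\xi_b$, for $b\in[M]$.
- The next $3rnm$ bits define 4-wise independent Bernoulli$(\sigma)$ variables $\zeta_a$, for $a\in[M]^n$. Let $w_a$ be the vector that defines $\zeta_a$.

Write $e_b=\xi_b-t_0$ and $z_a=\zeta_a-\sigma$.

**The class.** For $a\in[M]^n$, define the *candidate*

$$h_a(x)=t_0+(1-\zeta_a(x))\,e_{a_i}(x)\qquad\text{for }x\in X_i .$$

It takes values in $\{0,t_0,1\}$ and equals $t_0$ exactly where $\zeta_a=1$. The candidates are therefore distinct.

A *line in direction $j$* is a set of $M$ indices that agree outside coordinate $j$. Fix an integer $k\le M$. A *line average in direction $j$* is the mean of $k$ distinct candidates from one such line. Let $\mathcal F_k$ consist of all candidates and all line averages.

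**The data.** Let $P_i^0$ be uniform on $X_i$, and let $P_i^a$ be uniform on $X_i\cap\{\zeta_a=1\}$. Then

$$\frac{dP_i^a}{dP_i^0}=1+\frac{z_a}\sigma\le\frac1\sigma.\tag{7}$$

Both have Lebesgue density at most $2n/\sigma\le16n/\eta$. Write $R^0$ and $R^a$ for the corresponding pooled risks.

For a line average $g$ in direction $j$, define an idealized version $g^\circ$. On $X_j$, let $g^\circ=t_0$. On $X_i$ with $i\ne j$, let $g^\circ=t_0+(1-\sigma)e_b$, where $b$ is the common $i$th coordinate of the line.

**Lemma 2.** *Every line average satisfies $P_i^0[|g-g^\circ|]\le k^{-1/2}$ for all $i$. Moreover, $R^a[h_a]=\ell_0$, and every other $h\in\mathcal F_k$ satisfies*

$$R^a[h]\ge\ell_0+(1-\pi_{\max})G-2\sigma-\frac1{\sigma\sqrt k}.\tag{8}$$

*The same lower bound holds for $R^0[h]$ for every $h\in\mathcal F_k$.*

*Proof.* Let $g$ average the candidates indexed by $I$, in direction $j$. On $X_j$,

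$$g-g^\circ=\frac1k\sum_{a'\in I}(1-\zeta_{a'})e_{a'_j}.$$

The summands are orthogonal because the indices $a'_j$ are distinct. On $X_i$ with $i\ne j$, we have $g-g^\circ=-k^{-1}\sum_{a'\in I}z_{a'}e_b$, again with orthogonal summands. All summands are bounded by 1. The $L^2(P_i^0)$ norm is thus at most $k^{-1/2}$, which proves the first claim.

The candidate $h_a$ equals $t_0$ on the support of every $P_i^a$, so $R^a[h_a]=\ell_0$.

Under both $P_i^a$ and $P_i^0$, each $\xi_b$ is Bernoulli$(t_0)$ and independent of the third block. Hence $\mathbb E\,\ell(\xi_b)=\ell_0+G_0$. By pairwise independence, each candidate other than $h_a$ has risk $\ell_0+(1-\sigma)G_0$ under $P_i^a$. Every candidate has that risk under $P_i^0$.

The function $g^\circ$ has risk $\ell_0$ at client $j$. At each other client it is within $\sigma$ of some $\xi_b$, so its risk is at least $\ell_0+G_0-\sigma$. By (7), replacing $g^\circ$ with $g$ changes each risk by at most $1/(\sigma\sqrt k)$. Averaging over clients and using $G_0\ge G-\sigma$ gives (8). ∎

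Fix an order on $\mathcal F_k$. The *null answer* to a step is its exact answer under the distributions $P_i^0$, with ties broken by this order. Put $\Delta=4/(\sigma\sqrt k)$.

**Lemma 3.** *For any step of a convex-penalty protocol over $\mathcal F_k$, the null answer is admissible at accuracy $2\Delta$ under $(P_i^a)_i$ for all but a fraction $9k/M$ of the indices $a$.*

*Proof.* Let the step concern client $i$. All inner products below are in $L^2(P_i^0)$. Consider the functions

$$z_a,\qquad z_az_{a'},\qquad z_ae_b,\qquad z_az_{a'}e_b,$$

where $\{a,a'\}$ ranges over unordered pairs of distinct indices. They are mutually orthogonal. Indeed, in the product of two different members some centered factor occurs exactly once, and it is independent of the remaining factors. Their norms are at most 1. By Bessel's inequality, a function bounded by 1 has inner product exceeding $k^{-1/2}$ in absolute value with at most $k$ of them.

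For an average, (7) gives $P_i^a[\psi]-P_i^0[\psi]=\langle z_a,\psi\rangle/\sigma$. The null answer is therefore admissible for all but $k$ indices.

Now consider a solve. Subtracting $\varphi(x,t_0)$ from the data term does not change the admissible answers, so assume $\varphi(x,t_0)=0$. Then $|\varphi|\le1$. Let $J_a[h]$ and $J_0[h]$ be the expectations of $\varphi(x,h(x))$ under $P_i^a$ and $P_i^0$.

*Step 1: models other than $h_a$.* Each $e_b$ takes the same two values, which differ by 1. So for $\kappa\in\{1,1-\sigma\}$ there are functions $f_\kappa$ and $f'_\kappa$, bounded by 1 and not depending on $b$, with

$$\varphi(x,t_0+\kappa e_b(x))=f_\kappa(x)+e_b(x)f'_\kappa(x).$$

Call $a$ *correlated* if $z_a$ is a factor of some member of the orthogonal family whose inner product with one of these four functions exceeds $k^{-1/2}$ in absolute value. At most $8k$ indices are correlated. We claim that every other $a$ satisfies

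$$|J_a[h]-J_0[h]|\le\Delta\qquad\text{for all }h\in\mathcal F_k\setminus\{h_a\}.\tag{9}$$

For a candidate $h_{a'}$ with $a'\ne a$, put $b=a'_i$. Then

$$J_a[h_{a'}]-J_0[h_{a'}]=\sigma^{-1}\big\langle z_a(1-\sigma-z_{a'}),\ f_1+e_bf'_1\big\rangle .$$

This expands into four terms, each at most $1/(\sigma\sqrt k)$ in absolute value.

For a line average $g$, the difference is $\sigma^{-1}\langle z_a,\varphi(\cdot,g)\rangle$. By Lemma 2, replacing $g$ with $g^\circ$ changes it by at most $1/(\sigma\sqrt k)$. On $X_i$, the function $\varphi(\cdot,g^\circ)$ is either zero or $f_{1-\sigma}+e_bf'_{1-\sigma}$. This contributes at most two more terms of the same size, and (9) follows.

*Step 2: the hidden candidate.* Let $V=\min_{\mathcal F_k}(J_0+\Phi)$. Call $a$ *exposed* if $\Phi[h_a]<V-\Delta$.

Suppose some line in direction $i$ contains $k$ exposed indices. The mean $g$ of their candidates belongs to $\mathcal F_k$, and convexity gives $\Phi[g]<V-\Delta$. Since $g^\circ=t_0$ on $X_i$, Lemma 2 gives $J_0[g]\le k^{-1/2}\le\Delta$. Hence $J_0[g]+\Phi[g]<V$, a contradiction. The lines in direction $i$ partition $[M]^n$, so the exposed fraction is at most $(k-1)/M$.

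*Step 3: admissibility.* Let $h^0$ be the null answer. Suppose that $a$ is neither correlated nor exposed, and that $h_a\ne h^0$. This excludes a fraction at most

$$\frac{8k+1}{M^n}+\frac{k-1}M\le\frac{9k}M .$$

By (9), $J_a+\Phi$ is at most $V+\Delta$ at $h^0$ and at least $V-\Delta$ on $\mathcal F_k\setminus\{h_a\}$. At $h_a$ it equals $\Phi[h_a]\ge V-\Delta$, because $J_a[h_a]=0$. So $h^0$ is a $2\Delta$-minimizer. ∎

*Proof of Theorem 3(i).* Take $k=2^{\lfloor m/2\rfloor}$ and $\mathcal F=\mathcal F_k$. Since $m=\Theta(p)$, both $\Delta$ and $k/M$ are $2^{-\Omega(p)}$. For small enough $c$ and large $p$, we have $2\Delta\le2^{-cp}$. On instance $a$, give the null answer whenever it is admissible, and any admissible answer otherwise.

Fix the protocol's random bits and run it on null answers. This determines at most $2^{cp}$ steps and an output $\hat h$, none of which depends on $a$. Now choose $a$ uniformly. By Lemma 3, except with probability

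$$2^{cp}\cdot\frac{9k}M+M^{-n},$$

the run on instance $a$ equals the null run and $\hat h\ne h_a$. For small enough $c$, this probability is at most $2^{-cp}$. Averaging over the random bits gives one fixed $a$ with the same bound. For large $p$ we have $1/(\sigma\sqrt k)\le\sigma$, so Lemma 2 and $3\sigma\le\eta$ yield (6). ∎

*Proof of Theorem 3(ii).* Fix $k$, independent of $p$, with $k^{-1/2}<\sigma^2(1-\sigma)G_0$. Take $\mathcal F'=\mathcal F_k$. For each $h\in\mathcal F'$, fix a set $I(h)$ of at most $k$ indices whose candidates average to $h$, with $I(h_a)=\{a\}$. Instance $a$ has

$$P_i=(1-\sigma)P_i^a+\sigma P_i^0,\qquad
\mathcal F=\{h_a\}\cup\big\{h\in\mathcal F':w_a\notin\operatorname{span}\{w_{a'}:a'\in I(h)\}\big\}.$$

On each region, every $h\in\mathcal F\setminus\{h_a\}$ is independent of $\zeta_a$. Its local risks therefore equal the null risks $R_i^0[h]$ exactly. The local risk of $h_a$ at every client is

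$$\rho=\ell_0+\sigma(1-\sigma)G_0>\ell_0+k^{-1/2}.$$

Consider a solve at client $i$. Let $h^0$ be the first minimizer of $R_i^0+\Phi$ over $\mathcal F'$, with value $V$. Now call $a$ exposed if $\rho+\Phi[h_a]\le V$. If a line in direction $i$ contained $k$ exposed indices, their line average $g$ would satisfy

$$R_i^0[g]+\Phi[g]\le\ell_0+k^{-1/2}+V-\rho<V,$$

which is impossible. So the exposed fraction is below $k/M$. In addition, at most $2^k$ indices have $w_a\in\operatorname{span}\{w_{a'}:a'\in I(h^0)\}$.

For every remaining $a$, the model $h^0$ lies in $\mathcal F\setminus\{h_a\}$ and is the first exact minimizer over $\mathcal F$. Its reported risks are the null ones. Each solve thus departs from the null run for a fraction at most $(k+2^k)/M=2^{-\Omega(p)}$ of the indices, and the averaging argument of part (i) applies.

By Lemma 2, every $h\in\mathcal F\setminus\{h_a\}$ has risk at least $\ell_0+(1-\pi_{\max})G-3\sigma$. Since $\rho\le\ell_0+\sigma$ and $4\sigma\le\eta$, this gives (6). ∎

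### A.3 Communication and Ensembles

*Proof of Theorem 4.* Use the stumps $\mathbf 1\{x_j>1/2\}$ for $j\in[p]$, a single label, the loss $1-t$ and the uniform reference. For $A\subseteq[p]$, let $P_A$ have independent coordinates, each uniform within either half of $[0,1]$, with

$$P_A(x_j>1/2)=\tfrac12+3\varepsilon\,\mathbf 1\{j\in A\}.$$

Bounding each coordinate's relative entropy by its $\chi^2$ divergence gives $H(P_A)\le36\varepsilon^2p\le K$.

Split the ring into two equal arcs. Give $P_A$ to the clients of the first and $P_B$ to those of the second. Stump $j$ has pooled risk

$$\tfrac12-\tfrac32\varepsilon\big(\mathbf 1\{j\in A\}+\mathbf 1\{j\in B\}\big).$$

If $A\cap B\ne\emptyset$, every $\varepsilon$-optimal stump has its index in $A\cap B$. Two parties simulating the arcs can therefore decide disjointness with two additional bits. Deciding disjointness of subsets of $[p]$ with error at most $1/3$ requires $\Omega(p)$ bits (Kalyanasundaram & Schnitger, 1992). Only $O(\log p)$ bits cross the cut per round, so $\Omega(p/\log p)$ rounds are needed.

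Next take $A=\emptyset$, and let $B$ be $\{1\}$ or $\{2\}$. The only $\varepsilon$-optimal stump is the one in $B$. A client in the middle of the first arc cannot distinguish the two cases in fewer than $\lfloor n/4\rfloor=\Omega(D)$ rounds. ∎

*Proof of Corollary 1.* (a) We combine Maurey's sampling argument (Pisier, 1981) with inexact Frank–Wolfe steps (Jaggi, 2013). For a finitely supported distribution $q$ on $\mathcal F$, let $f_q=\mathbb E_{h\sim q}h$. With $\tilde R$ from (5), define

$$\Psi(q)=(1-1/s)R[f_q]+\tfrac1s\,\mathbb E_{h\sim q}\tilde R[h].$$

The mean of $s$ independent draws from $q$ has expected risk $(1-1/s)R[f_q]+\frac1s\mathbb E_qR[h]$, which is at most $\Psi(q)$. At a point mass on $h$, the value of $\Psi$ is at most $R[h]+(1-\pi_{\max})/(4s)$. It therefore suffices to minimize the convex function $\Psi$ to within $\varepsilon$.

The linearized problem at $q$ is to minimize, over $h\in\mathcal F$,

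$$2(1-1/s)\sum_i\pi_iP_i\big[(f_q(x)-y)h(x)\big]+\tilde R[h]/s .$$

Clients $2,\dots,n$ share a bounded integrand that is affine in $h(x)$. Lemma 1 and the merging argument are unchanged when the loss also depends on $x$. After rescaling, the protocol of Theorem 2 thus solves this problem to within $\varepsilon/2$ using affine penalties.

Move a fraction $\gamma$ of the mass of $q$ to the solution. The second-order term in $\Psi$ is at most $\gamma^2$, so the optimality gap $E$ becomes at most

$$(1-\gamma)E+\gamma\varepsilon/2+\gamma^2 .$$

Initially $E\le1$. With $\gamma=\varepsilon/4$, the gap is at most $\varepsilon$ after $O(\varepsilon^{-1}\log(2/\varepsilon))$ iterations.

(b) Use the instances of Theorem 3(i) for $\ell/2$, with $t_0=1/2$ and $\eta/2$ in place of $\eta$. We may assume $\eta<(1-\pi_{\max})/4$. The same argument shows that, with the stated probability, none of the $s$ output models $g_1,\dots,g_s$ equals $h_a$.

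On each region, every $g\in\mathcal F_k$ has the form $t_0+\sum_b\kappa_be_b$, where the $\kappa_b$ are nonnegative functions of the third block. Under $P_i^a$, the $e_b$ are centered, orthogonal and independent of that block. The functions $g_j-t_0$ therefore have mean zero and nonnegative pairwise inner products.

Let $f=\sum_j\alpha_jg_j$ be the output. Under the pooled distribution,

$$R^a[f]-R^a[h_a]=\mathbb E(f-t_0)^2\ge\sum_j\alpha_j^2\,\mathbb E(g_j-t_0)^2=\sum_j\alpha_j^2\big(R^a[g_j]-R^a[h_a]\big).$$

By Lemma 2, each difference on the right is at least $(1-\pi_{\max})/4-\eta$. Since $\sum_j\alpha_j^2\ge1/s$, the claim follows. ∎
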